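# Non-Lazy Random Walks on Hypergraphs: Sharp Limits on Reversibility and Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random walks are a standard way to obtain a ranking or a Laplacian from a hypergraph. Chitra and Raphael proved that the lazy walk on a hypergraph with edge-independent vertex weights is a walk on an undirected graph. For the non-lazy walk, which must leave its current vertex, they proved this only for trivial weights. We determine how much of the equivalence survives for general weights. If hyperedges have at most $k$ vertices, then at least a fraction $r_k=\Theta(k^{-1}\mathrm e^{-k/\mathrm e})$ of the stationary flow is reversible. We find the optimal constant $r_k$ for every $k$, and construct hypergraphs with edge-*independent* weights that approach it. The same constant governs convergence: in the worst case, the relaxation time exceeds the inverse two-sided gap of the Laplacian by a factor $\Theta(k\mathrm e^{k/\mathrm e})$. Finally, we separate the two kinds of weights on expanders, where the worst relaxation time is $k^{\Theta(\log k)}$ for edge-dependent weights and $k^{O(1)}$ for edge-independent weights.

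## 1 Introduction

Many datasets record interactions within groups, such as the authors of a paper or the players in a match. A hypergraph represents each group by a hyperedge, and vertex weights record how much each member contributes. Learning algorithms often access this structure through a random walk, which repeatedly chooses a hyperedge containing the current vertex and then a vertex of that hyperedge [19].

A basic question is how far such a walk can differ from a walk on an undirected graph. Agarwal et al. [1] reduced several hypergraph Laplacians to graph Laplacians. Chitra and Raphael [6] explained this by proving that the walk is reversible whenever the vertex weights are *edge-independent*. They also showed that *edge-dependent* weights can break reversibility, and gave a Laplacian and a mixing time bound for that setting. Hayashi et al. [11] developed clustering methods from these walks, and Zhang et al. [18] found further conditions for equivalence to a graph.

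All of these walks are *lazy*: the walker may choose the vertex it already occupies. The *non-lazy* walk forbids this, and is the version that reduces to the usual walk when the hypergraph is a graph. Without vertex weights, non-lazy walks were studied by Cooper et al. [8], Carletti et al. [4], and Mulas et al. [14]. Chitra and Raphael [6, Appendix C] defined the weighted version. They proved that it is a graph walk when all vertex weights equal 1, and noted that edge-independence does not guarantee this.

We know of no quantitative form of that theorem for other weights. The mixing bound of [6] does not extend either, because it rests on holding probabilities, as do the classical bounds for irreversible chains in terms of the Laplacian [10, 13]. For general chains, such bounds fail without holding [5]. For example, the walk on a directed triangle has a large Laplacian gap and never mixes.

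In this paper, we give sharp answers to both questions. First, we determine the smallest possible reversible fraction $r_k$ of a non-lazy walk with hyperedges of size at most $k$. It is positive, regardless of the weights and the number of vertices, but exponentially small in $k$. The extremal examples have edge-independent weights. Thus the weights that always give a graph walk in the lazy model are, in the non-lazy model, as irreversible as any others.

Second, we show that the Laplacian does control the convergence of non-lazy walks, at the cost of a factor of order $1/r_k$. We construct hypergraphs of size polynomial in $k$ that incur this exponential cost in full. Third, we show that expansion reduces the cost to a quasi-polynomial in $k$, and to a polynomial when the weights are edge-independent.

Section 2 fixes notation. Section 3 treats reversibility, Section 4 treats convergence, and Section 5 treats expanders. The proofs are in the appendices.

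## 2 Hypergraphs, Non-Lazy Walks, and Laplacians

We follow the notation of [6]. A hypergraph $H=(V,E,\omega,\gamma)$ has a weight $\omega(e)>0$ for each hyperedge $e$, and a weight $\gamma_e(v)>0$ for each $v\in e$. The vertex weights are *edge-independent* if $\gamma_e(v)=\gamma(v)$ does not depend on $e$. Put $d(v)=\sum_{e\ni v}\omega(e)$ and $\delta(e)=\sum_{v\in e}\gamma_e(v)$.

A *$k$-hypergraph* is a finite connected hypergraph with $2\le|e|\le k$ for all $e$. Throughout, $k\ge3$ and
$$q=k-2.$$
We write $\mathrm e$ for Euler's number, and $\log$ for the natural logarithm.

**Definition 2.1** ([6])**.** The *non-lazy random walk* on $H$ has transition matrix $P$ with $p_{u,u}=0$ and
$$p_{u,v}=\sum_{e\ni u,v}\frac{\omega(e)}{d(u)}\cdot\frac{\gamma_e(v)}{\delta(e)-\gamma_e(u)}\qquad(u\ne v).$$

The remaining notation applies to any irreducible chain $P$ on at least two states. Let $\pi$ be its stationary distribution and $Q_{u,v}=\pi_up_{u,v}$ its *stationary flow*. Means, variances, norms, and inner products of complex functions are taken with respect to $\pi$.

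With $\Pi=\operatorname{diag}(\pi)$, the Laplacian of [6, 7] is $L=\Pi-(\Pi P+P^T\Pi)/2$. Let $\lambda_1$ and $\lambda_{\max}$ be the smallest nonzero and the largest eigenvalue of $\Pi^{-1}L$. Then
$$\lambda_1=\min_f\frac{\sum Q_{u,v}|f(u)-f(v)|^2}{2\operatorname{Var}f},\qquad 2-\lambda_{\max}=\min_f\frac{\sum Q_{u,v}|f(u)+f(v)|^2}{2\|f\|^2}.\tag{1}$$
The *two-sided gap* is $\lambda_*=\min(\lambda_1,2-\lambda_{\max})\le1$. Both sides matter even for graphs, since a non-lazy walk on a bipartite graph does not mix. The Cheeger constant $\Phi=\min_{0<\pi(S)\le1/2}Q(S,S^c)/\pi(S)$ satisfies $\Phi^2/2\le\lambda_1\le2\Phi$ [7].

Let $\|\cdot\|_0$ be the operator norm on functions of mean zero. The *relaxation time* and *mixing time* are
$$t_{rel}=\min\{t:\|P^t\|_0\le\tfrac12\},\qquad t_{mix}(\epsilon)=\min\{t:\max_u\|P^t(u,\cdot)-\pi\|_{TV}\le\epsilon\}.$$
A walk on an undirected graph has $t_{rel}\le\lceil1/\lambda_*\rceil$.

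## 3 Reversibility of Non-Lazy Random Walks

A chain is a walk on an undirected graph exactly when $Q$ is symmetric. We measure how much of $Q$ an undirected graph can account for.

**Definition 3.1.** The *reversible fraction* of $P$ is $\operatorname{rev}(P)=\sum_{u,v}\min(Q_{u,v},Q_{v,u})$. We write $\operatorname{rev}(H)$ when $P$ is the non-lazy walk on $H$.

This is the largest total mass of a symmetric flow dominated by $Q$. Also, $(1-\operatorname{rev}(P))/2$ is the total variation distance from $Q$ to the nearest stationary flow of a graph walk. The non-lazy equivalence theorem of [6] says that $\operatorname{rev}(H)=1$ for trivial weights.

With the convention $0\log(1/0)=0$, define
$$r_k=\min\left\{\frac{2x}{1+x+qy}\ :\ 0<x\le1,\ \ 0\le y\le1,\ \ (1-x)\log\frac1x\le qy\log\frac1y\right\}.\tag{2}$$
For example, $r_3\approx0.49$, $r_4\approx0.29$, $r_8\approx0.048$, and $r_{20}\approx3.3\times10^{-4}$.

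**Theorem 3.2.** *Every $k$-hypergraph $H$, with arbitrary edge-dependent vertex weights, satisfies $\operatorname{rev}(H)\ge r_k$. As $k\to\infty$,*
$$r_k=(2\mathrm e+o(1))\,q^{-1}\mathrm e^{-q/\mathrm e}.$$

Our first construction shows that this constant cannot be improved for any $k$, even under the hypothesis that makes the lazy walk reversible.

**Theorem 3.3.** *For every $k\ge3$ and $\epsilon>0$, there is a $k$-hypergraph $H$ with edge-independent vertex weights and $\operatorname{rev}(H)<r_k+\epsilon$.*

The exponent has the following intuitive explanation. A hyperedge with very unequal vertex weights acts as one undirected edge together with $q$ one-way arcs. The undirected edge is crossed mostly in one direction if crossing it multiplies the degree of the current vertex by a large factor $1/x$. In the long run, the one-way arcs must undo this gain. If each of them multiplies the degree by $y$, they can be used $qy$ times per crossing. They then lower the logarithm of the degree by $qy\log(1/y)$, whose maximum is $q/\mathrm e$.

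## 4 Relaxation Time and Mixing Time

### 4.1 Upper Bound

A positive reversible fraction can take the place of laziness, however unevenly it is spread over the states.

**Theorem 4.1.** *Let $P$ be an irreducible chain with $\lambda_*>0$ and $\operatorname{rev}(P)\ge r>0$. Put $t_0=\lceil\lambda_*^{-1}\log(1/\pi_{\min})\rceil$. For $0<\epsilon<1$,*
$$t_{rel}\le\frac{24}{r\lambda_*},\qquad t_{mix}(\epsilon)\le t_0+\left\lceil\frac{16}{r\lambda_*}\log\frac{3t_0}{\epsilon}\right\rceil.$$
*In particular, these bounds hold with $r=r_k$ for the non-lazy walk on any $k$-hypergraph with $\lambda_*>0$.*

For bounded $k$, non-lazy hypergraph walks therefore obey the same relaxation bound as graph walks, up to a constant.

### 4.2 Lower Bound

Our second construction shows that the exponential factor is necessary.

**Theorem 4.2.** *For all sufficiently large $k$, there is a $k$-hypergraph with edge-independent vertex weights such that $|V|$, $|E|$, $1/\lambda_*$, and $\log(1/\pi_{\min})$ are all $k^{O(1)}$, while its non-lazy walk satisfies*
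$$\min\{t_{rel},\,t_{mix}(1/4)\}\ge\frac{10^{-6}}{r_k\lambda_*}.$$

On these hypergraphs, the relaxation bound of Theorem 4.1 is tight up to an absolute constant, and the mixing bound is tight up to a factor $O(\log k)$. Combining the two theorems with Theorem 3.2 gives the following.

**Corollary 4.3.** *The supremum of $\lambda_*t_{rel}$ over non-lazy walks on $k$-hypergraphs with $\lambda_*>0$ is $\Theta(k\mathrm e^{k/\mathrm e})$. The same holds when the vertex weights are required to be edge-independent.*

For lazy walks with edge-independent weights, the equivalence theorem of [6] bounds this supremum by 2.

## 5 Expanding Hypergraphs

The hypergraphs of Theorem 4.2 have an inverse-polynomial gap. Stronger expansion forces more reversibility, and here edge-independence helps.

**Theorem 5.1.** *There is an absolute constant $C$ such that every $k$-hypergraph whose non-lazy walk has Cheeger constant $\Phi$ satisfies*
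$$\operatorname{rev}(H)\ge\exp\left(-\frac C\Phi\,\log\frac k\Phi\,\log k\right).$$
*If the vertex weights are edge-independent, the last factor $\log k$ can be replaced by $\log(2/\Phi)$.*

Our third construction shows that edge-dependent weights need the extra logarithm.

**Theorem 5.2.** *There is a constant $c>0$ such that, for all sufficiently large $k$, some $k$-hypergraph with edge-dependent vertex weights has $O(k\log^2k)$ vertices, $\lambda_*\ge1/20$, $\log(1/\pi_{\min})=O(\log^2k)$, and*
$$\min\{t_{rel},\,t_{mix}(1/4)\}\ge k^{c\log k}.$$

Since $\Phi\ge\lambda_*/2$, Theorems 4.1, 5.1, and 5.2 give a superpolynomial separation.

**Corollary 5.3.** *Among non-lazy walks on $k$-hypergraphs with $\lambda_*\ge1/20$, the largest relaxation time is $k^{\Theta(\log k)}$. With edge-independent vertex weights, it is $k^{O(1)}$.*

## 6 Conclusion

The equivalence between edge-independent vertex weights and undirected graphs depends on the walker being allowed to stay in place. Without that option, the guaranteed reversible fraction is exactly $r_k$, and the Laplacian can underestimate the relaxation time by a factor of order $1/r_k$. Edge-dependent weights make neither worst case worse, although they do allow slower convergence on expanders.

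Several questions remain. Our examples use very unequal weights, and we do not know the optimal constant when the ratio of vertex weights within a hyperedge is bounded. We also do not know whether the factor $\log t_0$ in Theorem 4.1 can be removed, or the exact dependence on $\Phi$ in Theorem 5.1.

## References

[1] S. Agarwal, K. Branson, and S. Belongie. Higher order learning with graphs. *ICML*, 2006.

[2] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

[3] N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory Ser. B* 38, 1985.

[4] T. Carletti, F. Battiston, G. Cencetti, and D. Fanelli. Random walks on hypergraphs. *Phys. Rev. E* 101, 2020.

[5] S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

[6] U. Chitra and B. J. Raphael. Random walks on hypergraphs with edge-dependent vertex weights. *ICML*, 2019. arXiv:1905.08287.

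[7] F. Chung. Laplacians and the Cheeger inequality for directed graphs. *Ann. Comb.* 9, 2005.

[8] C. Cooper, A. Frieze, and T. Radzik. The cover times of random walks on random uniform hypergraphs. *Theoret. Comput. Sci.* 509, 2013.

[9] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[10] J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.* 1, 1991.

[11] K. Hayashi, S. G. Aksoy, C. H. Park, and H. Park. Hypergraph random walks, Laplacians, and clustering. *CIKM*, 2020.

[12] C. Lange, S. Liu, N. Peyerimhoff, and O. Post. Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians. *Calc. Var. Partial Differential Equations* 54, 2015.

[13] R. Montenegro and P. Tetali. Mathematical aspects of mixing times in Markov chains. *Found. Trends Theor. Comput. Sci.* 1, 2006.

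[14] R. Mulas, C. Kuehn, T. Böhle, and J. Jost. Random walks and Laplacians on hypergraphs: When do they match? arXiv:2106.11663.

[15] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.* 13, 1966.

[16] R. L. Plackett. The analysis of permutations. *Applied Statistics* 24, 1975.

[17] J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Rev. Mod. Phys.* 48, 1976.

[18] J. Zhang, F. Li, X. Xiao, T. Xu, Y. Rong, J. Huang, and Y. Bian. Hypergraph convolutional networks via equivalence between hypergraphs and undirected graphs. arXiv:2203.16939.

[19] D. Zhou, J. Huang, and B. Schölkopf. Learning with hypergraphs: Clustering, classification, and embedding. *NIPS*, 2006.

## A Proof of Theorem 3.2

We first split each hyperedge into deterministic pieces, using the top two places of a Plackett–Luce ranking [16].

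A *broom* $\beta=(e,u,v)$ consists of a hyperedge $e$ and distinct vertices $u,v\in e$. It moves $u$ to $v$, and moves every other vertex of $e$ to $u$. Its weight is
$$c_\beta=\omega(e)\,\frac{\gamma_e(u)}{\delta(e)}\,\frac{\gamma_e(v)}{\delta(e)-\gamma_e(u)}.$$

**Lemma A.1.** *The total weight of the brooms that move $w$ to $z$ is $d(w)p_{w,z}$.*

*Proof.* Fix $e\ni w,z$ with $w\neq z$, and normalize $\delta(e)=1$. The relevant brooms on $e$ are those of the form $(e,z,\cdot)$, together with $(e,w,z)$. Their total weight is
$$\omega(e)\left(\gamma_e(z)+\frac{\gamma_e(w)\gamma_e(z)}{1-\gamma_e(w)}\right)=\frac{\omega(e)\gamma_e(z)}{1-\gamma_e(w)}.\qquad\square$$

The next argument is an entropy balance, of the kind used to study entropy production [17].

*Proof of Theorem 3.2.* Let $h(v)=\pi_v/d(v)$. By Lemma A.1, a move of $\beta$ from $w$ contributes $c_\beta h(w)$ to the stationary flow. For $\beta=(e,u,v)$, set
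$$A_\beta=c_\beta\max(h(u),h(v)),\quad B_\beta=c_\beta\min(h(u),h(v)),\quad Y_\beta=c_\beta\sum_{w\in e\setminus\{u,v\}}h(w).$$
Let $A,B,Y$ be their sums over all brooms, so that $A+B+Y=1$. Each broom contributes at least $B_\beta$ to both $Q_{u,v}$ and $Q_{v,u}$. Hence $\operatorname{rev}(H)\ge2B$.

Both marginals of $Q$ equal $\pi$, so $\sum Q_{w,z}\log(h(w)/h(z))=0$. Since $c_\beta h(u)\le A_\beta$, the contribution of $\beta$ to this sum is at least
$$A_\beta\log\frac{A_\beta}{B_\beta}+B_\beta\log\frac{B_\beta}{A_\beta}+\sum_{w\in e\setminus\{u,v\}}c_\beta h(w)\log\frac{c_\beta h(w)}{A_\beta}.$$
Sum over $\beta$, and apply the log-sum inequality $\sum s_i\log(s_i/t_i)\ge(\sum s_i)\log(\sum s_i/\sum t_i)$ to each of the three terms. The denominators in the third term add up to at most $qA$. Thus
$$0\ge(A-B)\log\frac AB+Y\log\frac Y{qA}.$$
Put $x=B/A\in(0,1]$ and $y=Y/(qA)$. Dividing by $A$ gives $(1-x)\log(1/x)\le qy\log(1/y)$, which also forces $y\le1$. So $(x,y)$ is feasible in (2), and
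$$\operatorname{rev}(H)\ge2B=\frac{2x}{1+x+qy}\ge r_k,\qquad A=\frac1{1+x+qy}\ge\frac1k.\tag{3}$$

The feasible set in (2) is compact, so the minimum exists and is positive. The point $(\mathrm e^{-q/\mathrm e},1/\mathrm e)$ is feasible, which gives $r_k\le2\mathrm e\,q^{-1}\mathrm e^{-q/\mathrm e}$.

A minimizer therefore has $x\le kr_k/2=O(\mathrm e^{-q/\mathrm e})$. In particular $x\log(1/x)\to0$, and the constraint yields
$$q/\mathrm e-O(1)\le\log(1/x)\le qy\log(1/y)+o(1)\le q/\mathrm e+o(1).$$
Hence $y\to1/\mathrm e$ and $x\ge(1-o(1))\mathrm e^{-q/\mathrm e}$. This proves the asymptotic formula. $\square$

## B Proof of Theorem 3.3

All three constructions begin with a directed graph, which we then realize as a limit of hypergraphs.

**Definition B.1.** A *system* on a finite set $\Omega$ of *sites* is a set of pairs $\{u,v\}$ and triples $(u,v,w)$ of distinct sites, each with a positive weight.

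- A pair of weight $c$ creates arcs $u\to v$ and $v\to u$, each of weight $c$.
- A triple of weight $c$ creates the same two arcs, and an arc $w\to u$ of weight $qc$.

The *walk* $K$ of the system follows outgoing arcs in proportion to their weights. The system is *ordered* if some $\sigma:\Omega\to\mathbb R$ has $\sigma(u)>\sigma(v)>\sigma(w)$ for every triple.

**Lemma B.2.** *Suppose $K$ is irreducible. Suppose also that either the system is ordered, or $q\ge2$ and it never contains both $(u,v,w)$ and $(v,u,w)$. Then there are $k$-hypergraphs $H_\Gamma$ on $\Omega\times[q]$, with $q^2$ hyperedges per member of the system, such that:*

1. *As $\Gamma\to\infty$, the quantities $\operatorname{rev}$, $\lambda_*$, and $q\pi_{\min}$ of $H_\Gamma$ tend to $\operatorname{rev}$, $\lambda_*$, and $\pi_{\min}$ of $K$.*
2. *If $|\langle K^t\chi,\chi\rangle|>1/2$ for some $\chi$ of mean zero with $|\chi|\equiv1$, then $H_\Gamma$ has $t_{rel}>t$ and $t_{mix}(1/4)>t$ for large $\Gamma$.*
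3. *If the system is ordered, the vertex weights are edge-independent.*

*Proof.* For all $i,j\in[q]$, a pair gives the hyperedge $\{(u,i),(v,j)\}$, and a triple gives the hyperedge $\{(u,i),(v,j)\}\cup(\{w\}\times[q])$. Each has weight $c$. By hypothesis, these hyperedges are distinct.

In the ordered case, give every copy of a site $z$ the weight $\Gamma^{\sigma(z)}$. Otherwise, give the copies of $u,v,w$ in a triple's hyperedge the weights $\Gamma^2,\Gamma,1$. Vertex weights have no effect on hyperedges of size two.

As $\Gamma\to\infty$, a triple's hyperedge moves the copy of $u$ to the copy of $v$, and all its other vertices to the copy of $u$. Summing over $i,j$, the limiting weight from any copy of $z$ to any copy of $z'$ equals the total weight of the arcs $z\to z'$. So the transition matrix tends to $K\otimes J$, where $J$ is the $q\times q$ matrix with entries $1/q$.

This limit is irreducible, and its stationary distribution is uniform on the copies of each site. It has the same reversible fraction as $K$. Its additional normalized Laplacian eigenvalues equal 1, so it also has the same $\lambda_*$. The stationary distribution is continuous at an irreducible matrix, which proves (1).

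For (2), lift $\chi$ to $\Omega\times[q]$. The limit chain $P$ has $\|P^t\|_0>1/2$. Since $|P^t\chi(u)|\le2\|P^t(u,\cdot)-\pi\|_{TV}$, its largest total variation distance at time $t$ exceeds $1/4$. Both quantities are continuous in $P$ and non-increasing in $t$. $\square$

We will use Kac's cycle formula (see [2, Chapter 2]). Let $R$ be a nonempty set of states of an irreducible chain, and let $\tau$ be the first time $t\ge1$ with $X_t\in R$. For every function $\varphi$,
$$\sum_{z\in R}\pi_z\,\mathbb E_z\sum_{t=1}^{\tau}\varphi(X_{t-1},X_t)=\sum_{u,v}Q_{u,v}\varphi(u,v).\tag{4}$$

**The grid.** Fix $(x,y)\in(0,1)^2$ satisfying the constraint in (2) strictly. Equivalently,
$$\mu_0:=\frac{1-x}{qy}<\mu_1:=\frac{\log(1/y)}{\log(1/x)}.$$
For an integer $n\ge3$, put
$$\Delta=\frac{\mu_1-\mu_0}3,\quad m=\lceil(\mu_0+2\Delta)n\rceil+1,\quad Z=1+x+qy,\quad b=\frac xZ,\quad\rho=\frac{qy}Z.$$
The sites are $(i,j)$, with row $0\le i\le m$ and column $0\le j<n$. Let $o=(0,0)$, let $T$ be the top row $i=m$, and let $c_{ij}=x^{-i}y^j$. For each $0\le i<m$, the system contains:

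- the triple $((i,j),(i+1,j),(i,j-1))$ of weight $c_{ij}$, for $1\le j<n$;
- the pair $\{(i,0),(i+1,0)\}$ of weight $c_{i0}$;
- the pair $\{(i,n-1),o\}$ of weight $qy\,c_{i,n-1}$.

It is ordered by $\sigma(i,j)=2j-i$, and its walk $K$ is irreducible. After division by $c_{ij}$, the arcs out of $(i,j)$ have the following weights.

| Arc | Destination | Weight | Present when |
|---|---|---|---|
| up | $(i+1,j)$ | $1$ | $i<m$ |
| right | $(i,j+1)$, or $o$ if $j=n-1$ | $qy$ | $i<m$ |
| down | $(i-1,j)$ | $x$ | $i>0$ |
| reverse | sites of the last column | $\xi$ in total | $(i,j)=o$ |

Here, because $y=x^{\mu_1}$,
$$\xi=qy^n\sum_{i<m}x^{-i}\le qm\,x^{\Delta n-2}.\tag{5}$$
Take $n$ large enough that $\xi\le x$. Call up and right arcs *forward*, and the others *backward*. From any site outside $T$, the walk goes up with probability at least $1/Z$, right with probability at least $\rho$, and backward with probability at most $b$.

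**Lemma B.3.** *The expected time for $K$ to hit $o$ from any site is at most $D=2n/\rho$. Moreover,*
$$\pi(T)\le D\left(\xi+\exp\left(-\frac{\rho\Delta^2n}{(1+\mu_1)^2}\right)\right).$$

*Proof.* Until $o$ is hit, the column never decreases, so at most $n$ right steps are needed. The expected number of steps taken from outside $T$ is thus at most $n/\rho$. Each step from $T$ is followed by a step from outside $T$. This proves the first claim.

Let $\mu=\mu_0+\Delta$ and $s=\rho\Delta/(1+\mu_1)^2$. Start the walk in row 1. Stop it when it reaches row 0 or row $m$, or steps right from the last column; regard the last event as a move to column $n$.

Before stopping, the increments of $i-\mu j$ have mean $(1-x-\mu qy)/Z=-\rho\Delta$ and absolute value at most $1+\mu_1$. Since $\mathrm e^a\le1+a+a^2$ for $|a|\le1$, the process $\exp(s(i-\mu j))$ is a supermartingale. The probability of stopping in $T$ is therefore at most
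$$\mathrm e^{-s(m-1-\mu n)}\le\mathrm e^{-s\Delta n}.$$

A walk leaves row 0 either by an up arc or, with probability at most $\xi$, by a reverse arc. So from any site in row 0, it visits $T$ before returning to row 0 with probability at most $\xi+\mathrm e^{-s\Delta n}$. After such a visit, it returns in expected time at most $D$. Apply (4) with $R$ equal to row 0 and $\varphi(u,v)=\mathbf 1[u\in T]$. $\square$

*Proof of Theorem 3.3.* Every feasible point of (2) is a limit of strictly feasible points in $(0,1)^2$. If $x<1$, increase $x$ slightly. If $x=1$, move $y$ into $(0,1)$ and then decrease $x$ slightly. We can therefore choose $(x,y)$ with $2b<r_k+\epsilon/2$.

In the grid, one of any two opposite arcs is backward. Hence $\operatorname{rev}(K)$ is at most twice the stationary flow on backward arcs, which gives
$$\operatorname{rev}(K)\le2b+2\pi(T).$$
By (5) and Lemma B.3, $\pi(T)\to0$ as $n\to\infty$. Choose $n$ large and apply Lemma B.2. $\square$

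## C Proof of Theorem 4.1

The numerical radius of an operator $U$ on a complex Hilbert space is $\nu(U)=\sup_{\|f\|=1}|\langle Uf,f\rangle|$. It satisfies $\|U\|\le2\nu(U)$ and Berger's power inequality $\nu(U^t)\le\nu(U)^t$ [15]. We bound it using Dirichlet forms twisted by a phase, as in the theory of magnetic Laplacians [12].

**Lemma C.1.** *Under the hypotheses of Theorem 4.1, every $f$ with mean zero and $\|f\|=1$ satisfies $|\langle Pf,f\rangle|\le1-r\lambda_*/16$.*

*Proof.* Write $\langle Pf,f\rangle=(1-\eta)\zeta$ with $|\zeta|=1$ and $0\le\eta\le1$. Suppose that $\eta\le r\lambda_*/16$. For a nonnegative matrix $F$, write $\|\varphi\|_F^2=\sum F_{u,v}|\varphi(u,v)|^2$. Expanding the square gives
$$\|f(v)-\zeta f(u)\|_Q=\sqrt{2\eta}.\tag{6}$$

First, (1) gives $\|f(v)\pm f(u)\|_Q\ge\sqrt{2\lambda_*}$. By (6) and the triangle inequality,
$$|\zeta\pm1|\ge\sqrt{2\lambda_*}-\sqrt{2\eta}\ge\tfrac34\sqrt{2\lambda_*}.$$
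One of $|\zeta\pm1|$ is at least $\sqrt2$. Hence $|1-\zeta^2|\ge\frac32\sqrt{\lambda_*}$.

Second, $\big||f(v)|-|f(u)|\big|\le|f(v)-\zeta f(u)|$. So (1) and (6) give $\operatorname{Var}|f|\le\eta/\lambda_*\le r/16$, and the mean of $|f|$ is at least $\sqrt{15}/4$. Let $R_{u,v}=\min(Q_{u,v},Q_{v,u})$. This matrix is symmetric, is dominated by $Q$, and has mass at least $r$. Comparing $|f|$ with its mean,
$$\|f(u)\|_R\ge\frac{\sqrt{15}}4\sqrt r-\frac{\sqrt r}4\ge0.7\sqrt r.$$

Finally,
$$(1-\zeta^2)f(u)=\big(f(u)-\zeta f(v)\big)+\zeta\big(f(v)-\zeta f(u)\big).$$
By (6) and the symmetry of $R$, each term on the right has $R$-norm at most $\sqrt{2\eta}$. Thus $1.05\sqrt{r\lambda_*}\le2\sqrt{2\eta}\le\sqrt{r\lambda_*/2}$, a contradiction. $\square$

*Proof of Theorem 4.1.* Functions of mean zero form an invariant subspace for $P$ and its adjoint $P^*$. Lemma C.1 and the power inequality give
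$$\|(P^*)^t\|_0=\|P^t\|_0\le2\mathrm e^{-r\lambda_*t/16}.\tag{7}$$
Hence $t_{rel}\le\lceil16\log4/(r\lambda_*)\rceil\le24/(r\lambda_*)$.

For the mixing time, let $G_t=\exp(t(P-I))$. Differentiating $\|G_tf\|^2$ and using (1) gives $\|G_t\|_0\le\mathrm e^{-\lambda_*t}$. Therefore
$$G_{t_0}(u,v)/\pi_v\le1+\mathrm e^{-\lambda_*t_0}/\pi_{\min}\le2.$$
Entrywise, $G_{t_0}\ge\mathrm e^{-t_0}(t_0^{t_0}/t_0!)P^{t_0}\ge P^{t_0}/(\mathrm e\sqrt{t_0})$. So the density $g=P^{t_0}(u,\cdot)/\pi$ is at most $6\sqrt{t_0}$, and $\|g-1\|\le(6\sqrt{t_0})^{1/2}\le3t_0$.

After $t$ further steps the density is $(P^*)^tg$. By (7), the total variation distance from $\pi$ is then at most $3t_0\mathrm e^{-r\lambda_*t/16}$, which gives the bound. $\square$

## D Proof of Theorem 4.2

We attach a cyclic clock to the grid. The clock advances on forward steps and retreats on backward steps, so it gains randomness very slowly.

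Use the grid of Appendix B with
$$y=1/\mathrm e,\qquad x=\mathrm e^{1-q/\mathrm e},\qquad n=q^6.$$
All estimates below are for large $q$. We have $\mu_0\le\mathrm e/q$ and $\mu_1=\mathrm e/(q-\mathrm e)$, so $\Delta\ge2/q^2$ and $m\le n$. Also $\rho\to1$, $\rho/Z\ge1/q$, and $D\le3n$. By (5), $\xi\le qn\,x^{2q^4-2}\le x$. Theorem 3.2 and Lemma B.3 give
$$b=(\mathrm e/2+o(1))\,r_k\le2r_k,\qquad\pi(T)\le\mathrm e^{-q^2}\le b^2.$$
Let $g(z)$ be the probability of a backward step from $z$. Since $g\le b$ outside $T$,
$$\mathbb E_\pi g\le2b,\qquad\|g\|^2\le2b^2.\tag{8}$$
For a set $S\not\ni o$, formula (4) with $R=S^c$ gives $\pi(S)\le D\,Q(S^c,S)$. Since $Q(S^c,S)=Q(S,S^c)$, the Cheeger constant of $K$ is at least $1/D$. Hence
$$\lambda_1(K)\ge1/(18n^2).\tag{9}$$

Give forward arcs the label $+1$ and backward arcs the label $-1$. Let $W_t$ be the sum of the first $t$ labels, and let $M=2n^4+1$.

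**Lemma D.1.** *Let $\zeta\ne1$ satisfy $\zeta^{2M}=1$, and let $\|f\|=1$. For the stationary walk $K$,*
$$\mathcal D_\zeta(f):=\left(\mathbb E\,|f(X_0)-\zeta^{W_1}f(X_1)|^2\right)^{1/2}\ge\frac1{8M}.$$

*Proof.* Consider an excursion from $o$ back to $o$, with length $\tau$ and label sum $W$. We have $\mathbb E\tau=1/\pi_o\le1+D\le4n$.

We may assume $\mathcal D_\zeta(f)\le1/M$. Then (1) and (9) give $\operatorname{Var}|f|\le9n^2/M^2$. So the mean of $|f|$ is $1-o(1)$, and $|f(o)|$ differs from it by at most $(\operatorname{Var}|f|/\pi_o)^{1/2}=o(1)$. In particular, $|f(o)|\ge1/2$.

Telescoping $\zeta^{W_t}f(X_t)$ along the excursion, and using (4) and Cauchy–Schwarz, gives
$$\tfrac12\,\mathbb E|1-\zeta^W|\le\mathbb E\tau\cdot\mathcal D_\zeta(f)\le4n\,\mathcal D_\zeta(f).$$
It remains to show that $\mathbb E|1-\zeta^W|\ge n/M$.

By (4) and (8), an excursion contains a backward step with probability at most $8nb$. From row $m-1$, the walk goes up and then backward with probability at least $1/Z$. So an excursion visits row $m-1$ with probability at most $8nbZ=o(1)$.

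Call an excursion *regular* if it has no backward step and stays below row $m-1$. This event has probability at least $1/2$. A regular excursion has $n$ right steps and fewer than $n$ up steps, so $n\le W<2n$. Thus, for some $w$, the regular excursions with $W=w$ have total probability at least $1/(2n)$.

Replace the last step of each such excursion by an up step followed by a right step. This map is injective, raises $W$ by 1, and multiplies the probability by at least $\rho/Z\ge1/q$. Hence both $\mathbb P(W=w)$ and $\mathbb P(W=w+1)$ are at least $n^{-2}$.

Let the argument of $\zeta$ be the fraction $\theta$ of a full turn, with $1/(2M)\le|\theta|\le1/2$. We use $|1-\zeta^j|\ge4|\theta j|$, valid when $|\theta j|\le1/2$.

- If $|\theta|\le1/(4n)$, every regular excursion has $|1-\zeta^W|\ge2n/M$. So the expectation is at least $n/M$.
- If $|\theta|>1/(4n)$, then $|1-\zeta^w|+|1-\zeta^{w+1}|\ge|1-\zeta|\ge1/n$. So the expectation is at least $n^{-3}\ge n/M$. $\square$

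**Lemma D.2.** *The stationary walk $K$ satisfies $\operatorname{Var}W_t\le16bt$ for all $t\ge1$.*

*Proof.* Write $W_t=t-2N_t$, where $N_t$ counts backward steps. The martingale $N_t-\sum_{s<t}g(X_s)$ has variance at most $2bt$, by (8).

Let $\psi$ be the mean-zero solution of $(I-K)\psi=g-\mathbb E_\pi g$. Then $\lambda_1(K)\|\psi\|^2\le\langle g,\psi\rangle$, so (8) and (9) give $\|\psi\|\le26n^2b$. Moreover,
$$\sum_{s<t}\big(g(X_s)-\mathbb E_\pi g\big)=\psi(X_0)-\psi(X_t)+\sum_{s=1}^t\big(\psi(X_s)-K\psi(X_{s-1})\big).$$
The last sum is a martingale, so the left side has standard deviation at most $(2+\sqrt t)\|\psi\|\le78n^2b\sqrt t$. Since $n^2\sqrt b\to0$, the standard deviation of $N_t$ is at most $2\sqrt{bt}$ for large $q$. $\square$

*Proof of Theorem 4.2.* Let $\widehat K$ be the walk on $\Omega\times\mathbb Z_M$ that follows $K$ and adds each label to the second coordinate.

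This is the walk of a system. For each $a\in\mathbb Z_M$, lift a triple $(u,v,w)$ to $((u,a),(v,a+1),(w,a-1))$. Lift a pair with forward arc $u\to v$ to $\{(u,a),(v,a+1)\}$. The lifted system is ordered by the same $\sigma$. Its walk is irreducible, because excursions realize two consecutive label sums. Its stationary distribution is the product of $\pi$ and the uniform distribution.

For $\zeta^M=1$, the spaces of functions $(z,a)\mapsto f(z)\zeta^a$ form an orthogonal decomposition, invariant under $\widehat K$ and its adjoint. On such a space, the two numerators in (1) are $\mathcal D_\zeta(f)^2$ and $\mathcal D_{-\zeta}(f)^2$, since all labels are odd. As $M$ is odd, $-\zeta\ne1$. So Lemma D.1 covers every case except $\mathcal D_1$, which is covered by (9). We obtain
$$\lambda_*(\widehat K)\ge\frac1{128M^2}.$$

Now let $\zeta$ be the $M$-th root of unity with smallest positive argument $\alpha\le7/M$, and put $\chi(z,a)=\zeta^a$. By Lemma D.2,
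$$|\langle\widehat K^t\chi,\chi\rangle|=|\mathbb E\zeta^{W_t}|\ge\mathbb E\cos\big(\alpha(W_t-\mathbb EW_t)\big)\ge1-\frac{400bt}{M^2}.$$
This exceeds $1/2$ at $t=\lfloor M^2/(1000b)\rfloor$. By Lemma B.2, for large $\Gamma$ the hypergraph $H_\Gamma$ has edge-independent weights, $\lambda_*\ge1/(200M^2)$, and
$$\min\{t_{rel},t_{mix}(1/4)\}\ge\frac{M^2}{1000b}\ge\frac{10^{-6}}{r_k\lambda_*}.$$

The numbers of vertices and hyperedges are $O(q^2n^2M)=k^{O(1)}$. Every grid site is reached from $o$ in at most $2n$ forward steps, each of probability at least $1/q$. Its stationary probability is therefore at least $q^{-2n}/(4n)$, and so $\log(1/\pi_{\min})=k^{O(1)}$ for $H_\Gamma$. $\square$

## E Proof of Theorem 5.1

Keep the notation of Appendix A, and put
$$s_{u,v}=\min\big(d(u)p_{u,v},\,d(v)p_{v,u}\big),\qquad G=\sum_{u,v}h(u)s_{u,v}.$$
Note that $h(u)s_{u,v}\le Q_{u,v}$. The next lemma adapts the standard derivation of concentration from expansion [3] to the function $\log h$.

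**Lemma E.1.** *Suppose $G\ge g>0$. Put $\ell=\log\frac{16k}{g\Phi}$ and $J=\lceil\frac2\Phi\log\frac4g\rceil$. Then $\operatorname{rev}(H)\ge\frac g2\,\mathrm e^{-2J\ell}$.*

*Proof.* Let $\phi$ be $\log h$ minus a $\pi$-median of $\log h$. Call a move $w\to z$ *steep* if $\phi(z)>\phi(w)+\ell$. A broom $\beta=(e,u,v)$ has at most $k$ moves, all ending at $u$ or $v$. Each steep one carries flow at most $\mathrm e^{-\ell}A_\beta$. The total steep flow is therefore at most $k\mathrm e^{-\ell}=g\Phi/16$.

For $t\ge0$, let $S_t=\{\phi>t\}$. The flow into $S_t$ is at least $\Phi\pi(S_t)$, and a non-steep move entering $S_t$ ends in $S_t\setminus S_{t+\ell}$. So if $\pi(S_t)\ge g/8$, then
$$\pi(S_t)-\pi(S_{t+\ell})\ge\Phi\pi(S_t)-g\Phi/16\ge\Phi\pi(S_t)/2.$$
Iterating from $\pi(S_0)\le1/2$ gives $\pi(\phi>J\ell)\le g/8$. Likewise, a non-steep move leaving $\{\phi<-t\}$ starts in $\{-t-\ell\le\phi<-t\}$, and the same iteration gives $\pi(\phi<-J\ell)\le g/8$.

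Pairs $(u,v)$ with an endpoint in $\{|\phi|>J\ell\}$ thus contribute at most $g/2$ to $G$. Every other pair satisfies
$$\min(Q_{u,v},Q_{v,u})\ge\min(h(u),h(v))\,s_{u,v}\ge\mathrm e^{-2J\ell}h(u)s_{u,v}.$$
Summing proves the lemma. $\square$

*Proof of Theorem 5.1.* A broom $(e,u,v)$ contributes its weight to both $d(u)p_{u,v}$ and $d(v)p_{v,u}$. Hence $G\ge A+B\ge1/k$, by (3). Lemma E.1 with $g=1/k$ gives the first bound.

Now suppose the weights are edge-independent. If $\gamma(u)\ge\gamma(v)$, then every $e\ni u,v$ satisfies
$$\frac{\gamma(v)}{\delta(e)-\gamma(u)}\le\frac{\gamma(u)}{\delta(e)-\gamma(v)}.$$
Indeed, $a\mapsto a/(a+a_0)$ is nondecreasing for $a_0=\delta(e)-\gamma(u)-\gamma(v)\ge0$. For such $u$ and $v$, it follows that $h(u)s_{u,v}=Q_{u,v}$.

List the vertices in nonincreasing order of $\gamma$. The walk has no loops, so $\pi_v\le1/2$ for all $v$, and some initial segment $S$ has $1/4\le\pi(S)\le3/4$. Then $G\ge Q(S,S^c)\ge\Phi/4$. Lemma E.1 with $g=\Phi/4$ gives the second bound. $\square$

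## F Proof of Theorem 5.2

We perturb a chain that has period 3 and a constant two-sided gap. For large $q$, put
$$\ell=\lfloor\tfrac14\log_2q\rfloor,\qquad N=\ell^2+\ell,\qquad h_j=q^{-j/2}.$$
The sites are $(j,a)$, with *level* $0\le j\le N$ and *clock* $a\in\mathbb Z_3$.

**The reference chain.** Define a symmetric flow on the levels by
$$F^0(j,j+1)=F^0(j+1,j)=2^{-j}\quad(0\le j<N),\qquad F^0(0,0)=2,\qquad F^0(N,N)=2^{-N}.$$
Level $j$ has mass $3\cdot2^{-j}$. The corresponding walk ascends with probability $1/3$ and descends with probability $2/3$, holding when it would leave the interval. Its eigenvalues other than 1 have modulus at most $2\sqrt2/3$ [9, Section XVI.3].

The reference chain runs this walk and advances the clock at every step. The eigenvalues of its symmetrization are those of the level walk multiplied by $1$, $-1/2$, and $-1/2$. Its two-sided gap is therefore at least $1-2\sqrt2/3>1/18$.

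**The system.** Write $i^+=\min(i+\ell,N)$. For each arc $(j,i)$ of $F^0$, we choose a number $F(j,i)>0$ below. For each $a\in\mathbb Z_3$, include the triple
$$\big((i,a),\ (i^+,a+1),\ (j,a-1)\big)\quad\text{with weight }\frac{F(j,i)}{qh_j}.$$
The clocks ensure that $(u,v,w)$ and $(v,u,w)$ never both occur. The walk $K$ is irreducible, since it has all the arcs of the reference chain.

Define a flow by multiplying the weight of each arc by $h$ at its starting level. The triple then carries:

- a *main* flow $F(j,i)$ from $(j,a-1)$ to $(i,a)$;
- a *jump* flow $F(j,i)h_i/(qh_j)\le q^{-1/2}F(j,i)$ from $(i,a)$ to $(i^+,a+1)$;
- a *return* flow opposite to the jump, equal to $h_{i^+}/h_i\le1$ times the jump flow.

Set $F=F^0$ on loops and descending arcs. For $j=0,\dots,N-1$ in turn, set
$$F(j,j+1)=2^{-j}-U_j,$$
where $U_j\ge0$ is the jump flow minus the return flow across the cut between levels $j$ and $j+1$, per clock value. This involves only values $F(\cdot,i)$ with $i\le j$, which have already been chosen.

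Inductively $0<F\le F^0$, so the jump flow out of $(i,a)$ is at most $3q^{-1/2}2^{-i}$. Hence
$$U_j\le3q^{-1/2}\sum_{i\ge j-\ell}2^{-i}\le6q^{-1/4}\,2^{-j},\tag{10}$$
and the induction continues. The net flow across every cut between consecutive levels is zero. By symmetry in the clock, the flow is balanced at every site. It is therefore proportional to the stationary flow of $K$.

**The gap.** By (10), every reference arc retains at least a fraction $1-o(1)$ of its flow. The sum in (10) also bounds the return flow out of $(j,a)$. So the total flow out of $(j,a)$ is $(1+o(1))\,3\cdot2^{-j}$, uniformly in $j$.

The quotients in (1) do not depend on the normalization of the flow. Comparing them term by term, with $\operatorname{Var}f=\min_c\sum_z\pi_z|f(z)-c|^2$, gives
$$\lambda_*(K)\ge(1-o(1))/18>1/20.$$
The same mass estimate gives $\log(1/\pi_{\min})=O(N)$.

**Slow mixing.** For $i\le N-\ell=\ell^2$, we have $h_{i^+}/h_i=q^{-\ell/2}\le2^{-2\ell^2}$. The total return flow per clock value is thus at most
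$$6q^{-1/2}2^{-2\ell^2}+3q^{-1/2}\sum_{i>\ell^2}2^{-i}\le2^{-\ell^2}.$$
The total flow per clock value exceeds 1, so a stationary step is a return with probability at most $2^{-\ell^2}$. Every other step advances the clock by 1.

Let $\chi(j,a)=\zeta^a$, where $\zeta$ is a primitive cube root of unity. By a union bound,
$$|\langle K^t\chi,\chi\rangle|\ge1-2t\,2^{-\ell^2}>\tfrac12\qquad\text{for }t\le2^{\ell^2}/5.$$
Lemma B.2 now gives a $k$-hypergraph on $3q(N+1)=O(k\log^2k)$ vertices with $\lambda_*\ge1/20$ and $\log(1/\pi_{\min})=O(\log^2k)$. Its relaxation and mixing times are at least $2^{\ell^2}/5\ge k^{c\log k}$. $\square$
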